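# Structured Curvature in Zeroth-Order Optimization: When Is Determinism Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Hessian of a smooth nonconvex function on $\mathbb R^d$ is dominated by an unknown matrix $H$ of small trace. Peng, Tang, and Jia showed that randomized methods then find an $\varepsilon$-stationary point with a number of function values independent of $d$, whereas the deterministic cost is proportional to $d$. What must a deterministic method know about $H$ to close this gap?

We answer this question for every compact convex set $\mathcal H$ known to contain $H$. Let $\Delta$ be the initial gap and $G$ a standard Gaussian vector. Up to powers of $\log d$, the best constant in front of the rate $\Delta/\varepsilon^2$ is $\max_{H\in\mathcal H}\mathbb E[G^\top HG]$ for randomized methods and $\mathbb E\max_{H\in\mathcal H}G^\top HG$ for deterministic ones. A version of this formula with several Gaussian vectors describes how the gap depends on the accuracy.

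In particular, determinism costs only logarithmic factors when $H$ is known to be diagonal, or to be a one-sided Kronecker product on a square weight matrix. For block-diagonal and Kronecker structures of every size, we obtain bounds that match up to logarithmic factors and interpolate between these cases and the known separation.

## 1 Introduction

Zeroth-order methods can fine-tune models with billions of parameters from function values alone (Malladi et al., 2023). The usual explanation is that the Hessian is dominated by a matrix $H$ whose trace is far below the dimension times its norm.

Peng, Tang, and Jia (2026) proved that this explanation depends on randomness. Let $f$ be $L$-smooth with initial gap $\Delta$, let $\operatorname{tr}H\le LE$, and put $T=L\Delta/\varepsilon^2$. For $ET\le d$, finding an $\varepsilon$-stationary point takes $\Theta(ET)$ randomized calls but $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ deterministic calls.

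Their adversary may orient $H$ arbitrarily. Models of neural network curvature usually allow much less. Measured Hessians are close to block diagonal (Zhang et al., 2024), and adaptive optimizers are analyzed under diagonal or Kronecker curvature bounds (Xie et al., 2025). A method may know such a pattern without knowing any entry of $H$. Which knowledge of this kind can replace randomness?

We represent the knowledge by a convex set $\mathcal H$ that contains $H$. Let $\Gamma_{\rm rand}$ and $\Gamma_{\rm det}$ be the smallest constants for which $\Gamma\Delta/\varepsilon^2$ calls suffice at every accuracy. For $G\sim N(0,I_d)$, we prove

$$
\boxed{\;\Gamma_{\rm rand}=\widetilde\Theta\Bigl(\max_{H\in\mathcal H}\mathbb E\,G^\top HG\Bigr),\qquad
\Gamma_{\rm det}=\widetilde\Theta\Bigl(\mathbb E\max_{H\in\mathcal H}G^\top HG\Bigr).\;}
$$

Here and below, a tilde hides only powers of $\log(ed)$. The price of determinism is thus the cost of exchanging a maximum with an expectation. Table 1 shows what our results give at a fixed accuracy.

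**Table 1.** Costs up to powers of $\log(ed)$, for $T\ge2$ and $ET\le d$, with $s\le E$ where $s$ appears. The randomized cost is $\Theta(ET)$ in every row. All rows but the first are new.

| Known about $H$, besides its norm and trace | Deterministic cost | Price of determinism |
|---|---|---|
| Nothing (Peng et al., 2026) | $d\min\{T,\sqrt{ET}\}$ | $d/(E+\sqrt{ET})$ |
| Diagonal | $ET$ | $1$ |
| $I_s\otimes A$, with $A$ of size $b\le s$ | $ET$ | $1$ |
| Block diagonal, blocks of size $b$ | $\min\{bET,\sqrt{bdET},dT\}$ | $\min\{b,\sqrt{bd/(ET)},d/E\}$ |
| Blocks of size $b$, each repeated $s\le b$ times | as above, with $b/s$ for $b$ | as above, with $b/s$ for $b$ |

Why does compressed sensing not already settle the diagonal case? A diagonal $H$ confines the gradient to an $\ell_1$ ball, so about $ET\log d$ fixed measurements recover it to accuracy $\varepsilon$. That is the whole budget, however, and gradient descent needs $T$ gradients. Our method stops measuring as soon as the measurements expose a step that is long enough to pay for them.

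**Contributions.**

- **The optimal rate constant for every convex family.** We prove the boxed formulas (Theorem 3.1). The deterministic method also applies to functions that are smooth in any known norm (Corollary 3.2).
- **The dependence on the accuracy.** One Gaussian quantity $W(\varepsilon)$ bounds the deterministic cost from above. It also bounds it from below whenever it exceeds both $d$ and the randomized guarantee by logarithmic factors. For every family, it decides whether deterministic methods match that guarantee at all accuracies finer than $\varepsilon$ (Theorem 3.3).
- **Block and Kronecker structures.** We determine their cost at each fixed accuracy with $T\ge2$ and $ET\le d$, including costs far below $d$ (Theorem 3.4).

## 2 Setting

**Function classes.** Let $\mathcal H\ne\{0\}$ be a nonempty compact convex set of symmetric matrices with $0\preceq H\preceq LI_d$. The class $\mathcal B(\mathcal H)$ consists of the functions with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ for which some $H\in\mathcal H$ satisfies

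$$
\nabla^2f(x)\preceq H\qquad\text{almost everywhere on }\{f<f(0)\}.
$$

The algorithm knows $\mathcal H,L,\Delta$, and $\varepsilon$, but it does not know $H$. It must output a point $\widehat x$, not necessarily queried, with $\|\nabla f(\widehat x)\|\le\varepsilon$. Our hard functions are $C^\infty$ and satisfy $-H\preceq\nabla^2f\preceq H$ everywhere.

**Oracles and costs.** We use the model of Peng et al. (2026). A call returns an exact value $f(x)$, and computation is not charged. The worst-case deterministic cost is $N_{\rm det}(\varepsilon)$. The smallest cap on the calls of a randomized method that succeeds with probability at least $2/3$ on each function is $N_{\rm rand}(\varepsilon)$. Our lower bounds also allow calls that return $(f(x),V^\top\nabla f(x))$ at cost $1+\operatorname{rank}V$.

### 2.1 Comparison with prior curvature assumptions

The main class of Peng et al. (2026) is the case $\mathcal H=\{0\preceq H\preceq LI:\operatorname{tr}H\le LE\}$. The structured smoothness of Xie et al. (2025) is a two-sided bound by a matrix of small trace from a given matrix algebra. Our sets need not have any algebraic structure or symmetry. Our upper bounds also cover nonconvex sets, by passing to the convex hull.

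## 3 Main Results

Throughout, $\ell=\log(ed)$, the constants $c,C>0$ are absolute, and $G,G_1,G_2,\ldots$ are independent standard Gaussian vectors in $\mathbb R^d$.

**1. The rate constant.** Put

$$
\tau=\max_{H\in\mathcal H}\operatorname{tr}H,\qquad
M=\mathbb E\max_{H\in\mathcal H}G^\top HG,\qquad
\Gamma_{\rm det}=\sup_{\varepsilon>0}\frac{\varepsilon^2N_{\rm det}(\varepsilon)}{\Delta},
$$

and define $\Gamma_{\rm rand}$ in the same way.

**Theorem 3.1 (Rate constants).** *For every $\mathcal H$,*

$$
c\,\ell^{-1}\tau\le\Gamma_{\rm rand}\le C\tau,\qquad
c\,\ell^{-2}M\le\Gamma_{\rm det}\le C\ell^2M.
$$

Two examples, both with $\operatorname{tr}H\le LE$, show how little knowledge can suffice.

- If $H$ belongs to a known list of $n$ matrices, Gaussian concentration gives $M\le CL(E+\log n)$. Even a list of length $e^E$ makes determinism nearly free.
- If $H$ has at most $b$ nonzero entries in each row, at unknown positions, then $H\preceq b\operatorname{diag}(H)$. Hence $M\le Cb\ell LE$.

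The deterministic upper bound does not need a common dominating matrix.

**Corollary 3.2 (Smoothness in a known norm).** *Suppose that $f(0)-\inf f\le\Delta$ and $\|\nabla f(x)-\nabla f(y)\|_{X^*}\le L_X\|x-y\|_X$ for a known norm and constant. A deterministic method finds a point with Euclidean gradient norm at most $\varepsilon$ using at most*

$$
C\ell^2\,\mathbb E\|G\|_X^2\cdot L_X\Delta/\varepsilon^2
$$

*function values.*

For the maximum norm, the factor in front of $L_X\Delta/\varepsilon^2$ is $O(\ell^3)$. For the spectral norm on square matrices, it is $O(\ell^2\sqrt d)$.

**2. The dependence on the accuracy.** The cost $d\sqrt{ET}$ grows more slowly than $\varepsilon^{-2}$, because a long run can learn about $H$. To capture this effect in general, define

$$
w_m(\varepsilon)=\mathbb E\max_{H\in\mathcal H}\sum_{i=1}^mG_i^\top H\Bigl(H+\frac{m\varepsilon^2}{\Delta}I\Bigr)^{-1}G_i,
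\qquad W(\varepsilon)=\sup_{m\ge1}w_m(\varepsilon).
$$

If the maximum is moved outside the expectation, the supremum becomes the randomized guarantee $S(\varepsilon)=\tau\Delta/\varepsilon^2$. We have $S(\varepsilon)\le W(\varepsilon)\le M\Delta/\varepsilon^2$. We also write

$$
\overline N_{\rm det}(\varepsilon)=\sup_{0<\varepsilon'\le\varepsilon}(\varepsilon'/\varepsilon)^2N_{\rm det}(\varepsilon').
$$

**Theorem 3.3 (Deterministic cost for every convex family).** *For every $\mathcal H$ and $\varepsilon>0$,*

$$
\begin{aligned}
\text{(a)}\quad&N_{\rm det}(\varepsilon)\le C\ell^4\,W(\varepsilon),\\
\text{(b)}\quad&N_{\rm det}(\varepsilon)+S(\varepsilon)+d\ge c\,\ell^{-7}W(\varepsilon),\\
\text{(c)}\quad&\overline N_{\rm det}(\varepsilon)+S(\varepsilon)\ge c\,\ell^{-7}W(\varepsilon).
\end{aligned}
$$

Since $\varepsilon^2W(\varepsilon)$ is nondecreasing, part (a) also holds for $\overline N_{\rm det}$. Therefore

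$$
N_{\rm det}+S+d=\widetilde\Theta(W+d),\qquad \overline N_{\rm det}+S=\widetilde\Theta(W).
$$

In particular, deterministic methods use $\widetilde O(S(\varepsilon'))$ calls for all $\varepsilon'\le\varepsilon$ if and only if $W(\varepsilon)=\widetilde O(S(\varepsilon))$.

The term $d$ in (b) cannot be dropped. For $\mathcal H=\{H\succeq0:\operatorname{tr}H\le\varepsilon^2/(2\Delta)\}$, the origin is always $\varepsilon$-stationary and $S=1/2$, but $W\ge d/3$.

**3. Block and Kronecker structures.** Divide the coordinates into $d/(bs)$ groups, and arrange each group as a $b\times s$ matrix. Call $H$ *structured* if it is block diagonal with one $b\times b$ block for each column, and the $s$ blocks within each group are equal. Let $\mathcal H_{b,s}$ be the set of structured matrices with $0\preceq H\preceq LI$ and $\operatorname{tr}H\le LE$.

**Theorem 3.4 (Structured curvature).** *Let $T\ge2$, $s\le E$, and $ET\le d$. Put $\beta=\max\{1,b/s\}$ and*

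$$
N_*=\min\bigl\{\beta ET,\ \sqrt{\beta dET},\ dT\bigr\}.
$$

*On $\mathcal B(\mathcal H_{b,s})$,*

$$
c\,ET\le N_{\rm rand}\le C\,ET,\qquad c\,\ell^{-1}N_*\le N_{\rm det}\le C\ell^5N_*.
$$

Up to logarithms, the structure enters only through the aspect ratio $\beta$. For $b=s=\sqrt d$, the matrix $H$ has about $d/2$ unknown entries and an unknown eigenbasis, and determinism is still nearly free. The choice $b=d$, $s=1$ recovers the rate of Peng et al. (2026), whose logarithmic factors are sharper in that case.

## 4 Proof Mechanisms

This section describes the ideas. The appendices contain the proofs.

### 4.1 A jump between two sketches reveals a long step

At each iterate, the method measures the gradient through sketches with $2,4,8,\ldots$ rows. A sketch with about $\nu$ rows preserves the norm of the gradient unless the gradient has a large slope along some direction in a convex set $K$. We choose $K$ to consist of directions expected to have curvature at most about $1/\nu$ times the total budget.

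If the gradient is not small, the measured norm must jump between two consecutive sketches. A separating hyperplane turns this jump into a descent direction in one of the two corresponding sets. The decrease along that direction is proportional to $\nu$, so the initial gap pays for the measurements.

### 4.2 Rejected steps are limited by a potential

For Theorem 3.1, the set $K$ contains only directions that are flat for every $H\in\mathcal H$, and no step is rejected. For Theorem 3.3, it is larger, and a step may fail. Each failure certifies high curvature in one direction.

We store the failed directions in place of the columns of a Gaussian matrix, and choose $K$ so that the expected worst-case total curvature of this matrix barely grows. Its initial value is too small to accommodate $m$ failures. This is the role of $m$ in the definition of $W$.

### 4.3 One matrix gives both bounds

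The maximum in $w_m$ sees all $m$ Gaussian vectors at once, whereas the algorithm and the adversary choose their directions one at a time. We bridge this difference with Pisier's $K$-convexity theorem. It replaces the optimal nonlinear splitting of the Gaussian vectors by a linear one, $G_i=BG_i+(I-B)G_i$.

The algorithm builds its potential from the vectors $(I-B)G_i$. The adversary hides its directions among the leading singular vectors of $B$.

## 5 Related Work

**Zeroth-order methods under curvature conditions.** The closest work is Peng et al. (2026). We use their oracle model, capped upper model, randomized quadratic bound, and hard functions, and we adapt their resisting oracles. Randomized upper bounds in terms of a trace appear in Malladi et al. (2023), Yue et al. (2023), Ye et al. (2025), and Akiyama (2026). These works do not determine how prior knowledge changes the deterministic cost.

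**Compressed gradient estimates.** Wang et al. (2018) and Cai et al. (2022) estimate sparse or compressible gradients from few values. Grapiglia and McKenzie (2025) double the assumed sparsity until a decrease test passes, and our doubling of the sketch size is in the same spirit. These methods pay for a gradient estimate at every step. On the diagonal class, that approach gives order $ET^2\log d$, compared with $O(ET\ell^3)$ from Theorem 3.1.

**Widths and linearization.** The relation between deterministic recovery of one vector, Gelfand widths, and Gaussian width is classical (Garnaev and Gluskin, 1984; Pajor and Tomczak-Jaegermann, 1986). The deterministic lower bound of Theorem 3.1 is an application of that theory. The use of $K$-convexity to replace a convex body by a Gaussian image goes back to Figiel and Tomczak-Jaegermann (1979) and Pisier (1989). Potentials that fill in the future with random vectors come from online learning (Rakhlin et al., 2012). The norm $\|\cdot\|_-$ of Appendix B is the adaptive gradient norm of Xie et al. (2025), extended to convex families.

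## 6 Discussion and Open Problems

**Conclusion.** A random direction needs small average curvature for each admissible matrix. A deterministic method needs the average to remain small when the matrix is chosen after the direction. Several standard models of curvature meet this stronger requirement up to logarithms, and for them randomness gives no polynomial saving in function values.

**Limitations and open problems.** We count queries only. The method of Theorem 3.3 evaluates Gaussian expectations and selects sketches whose existence is proved probabilistically, and we claim no bound on its running time. The logarithmic powers are not optimized. Because of its additive terms, Theorem 3.3 does not determine $N_{\rm det}$ at a single accuracy when $W=\widetilde O(S+d)$. Theorem 3.4 does so for the structured families with $ET\le d$. Our general deterministic lower bounds use the convexity of $\mathcal H$, and we leave nonconvex families open.

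## A Cited Results and Conventions

### A.1 Cited results

We use three results of Peng et al. (2026).

**(P1) Capped upper model** (their Lemma B.3). Let $f\in\mathcal B(\mathcal H)$ have dominating matrix $H$, and put $q(v)=v^\top Hv$. If $f(x)\le f(0)$, then for every $v$,

$$
\min\{f(x+v),f(0)\}\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12q(v).\tag{1}
$$

**(P2) Randomized quadratics** (their Proposition F.3). Let $P$ project onto a known subspace of dimension $k$, and let $\lambda\Delta=\varepsilon^2$. On the quadratics $\frac\lambda2\|Px-x_*\|^2$ with $x_*$ in that subspace and initial gap $\Delta$, every randomized method needs cost at least $k/6$, for either oracle.

**(P3) Hard functions** (their Lemma G.7). Let $p\ge1$, $R^2\ge64p$, and $z(x)=x/\sqrt{1+\|x\|^2/R^2}$. For every orthonormal frame $U=(u_1,\ldots,u_p)$ in a Euclidean space, there is a $C^\infty$ function $F_U$ with

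$$
F_U(0)-\inf F_U\le\tfrac94p,\qquad \pm\nabla^2F_U\preceq56\,UU^\top+\frac{84p}{R^2}I .
$$

If $\langle u_t,x\rangle=0$, then $\|\nabla F_U(x)\|>4/5$. If in addition $|\langle u_i,z(x)\rangle|\le3/8$ for all $i>t$, then

$$
F_U(x)=r_t(x),\qquad \nabla F_U(x)-\nabla r_t(x)\in\mathbb Ru_t,
$$

where the function $r_t$ depends only on $u_1,\ldots,u_{t-1}$.

We also use three results from convex geometry. Write $\operatorname{width}(D)=\mathbb E\sup_{g\in D}\langle g,G\rangle$.

**(G1) Matrix deviation** (Schechtman, 2006; Liaw et al., 2017). If $D$ is bounded and symmetric, and $A$ has $r$ rows with independent $N(0,1/r)$ entries, then

$$
\mathbb E\sup_{g\in D}\bigl|\|Ag\|-\|g\|\bigr|\le C\operatorname{width}(D)/\sqrt r .
$$

**(G2) $K$-convexity** (Pisier, 1989, Theorem 2.5). Suppose that a norm on a finite-dimensional space is within a factor $d$ of a Euclidean norm. If $Z$ is a square-integrable function of a standard Gaussian vector $(\gamma_i)$, with values in that space, then

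$$
\mathbb E\Bigl\|\sum_i\gamma_i\,\mathbb E[\gamma_iZ]\Bigr\|^2\le\kappa^2\,\mathbb E\|Z\|^2,\qquad\kappa=C\ell .
$$

**(G3) Carl's inequality** (Carl, 1981). For a symmetric convex body $D$, let $c_n(D)$ be the infimum of the radii of its sections by subspaces of codimension less than $n$. If $c_n(D)^2\le\Gamma/n$ for all $n$, then for every $t>0$ the body is covered by at most $\exp(C\Gamma/t^2)$ Euclidean balls of radius $t$.

For Dudley's inequality, Gaussian concentration, and the extreme singular values of Gaussian matrices, see Vershynin (2018). By *comparison* we mean the consequence of Jensen's inequality that $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ when $\phi$ is convex and $Y,Y'$ are centered Gaussian vectors with $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$.

### A.2 Normalization

Replacing $f(x)$ by $f(\Delta x/\varepsilon)/\Delta$ makes $\Delta=\varepsilon=1$ and multiplies $\mathcal H$ and $L$ by $\Delta/\varepsilon^2$. We use these units unless we say otherwise. Then $L=T$, $S=\max_H\operatorname{tr}H$, and

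$$
w_m=\mathbb E\max_H\sum_{i\le m}G_i^\top H(H+mI)^{-1}G_i .
$$

We may assume that the ranges of the matrices in $\mathcal H$ span $\mathbb R^d$. Indeed, if $Hv=0$ and $f(x)\le f(0)$, then (1) and boundedness below force $\langle\nabla f(x),v\rangle=0$. Our methods are monotone and use only (1) and smoothness, so they can run inside the span. Hard functions on the span extend by orthogonal projection, and $\tau,M,W$ are unchanged.

By convexity, the positive definite members of $\mathcal H$ are then dense in $\mathcal H$. Let $\bar H$ maximize the determinant on $\mathcal H$. Its optimality condition $\operatorname{tr}(\bar H^{-1}H)\le d$ gives

$$
H\preceq d\,\bar H\qquad(H\in\mathcal H).\tag{2}
$$

## B A Linear Splitting

For a $d\times m$ matrix $X$, define

$$
\|X\|_+^2=\max_H\operatorname{tr}(X^\top HX),\qquad
\|X\|_-^2=\inf_H\operatorname{tr}(X^\top H^{-1}X),\qquad
\|X\|_\diamond^2=\inf_H\|X^\top H^{-1}X\|_{\rm op}.
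$$

The infima run over the positive definite members of $\mathcal H$. They can be restricted to a countable dense subset, so near-minimizers can be chosen measurably. Equivalently, $\|X\|_\diamond^2$ is the infimum of the numbers $a$ such that $XX^\top\preceq aH$ for some $H\in\mathcal H$.

All three expressions are norms, because $(x,H)\mapsto x^\top H^{-1}x$ is jointly convex and $\mathcal H$ is convex. They are invariant under $X\mapsto XO$ for orthogonal $O$. By (2), each is within a factor $d$ of $\|\bar H^{1/2}X\|_F$ or $\|\bar H^{-1/2}X\|_F$. Thus (G2) applies to them for every $m$.

For a subspace $\mathcal V$, a *standard Gaussian in $\mathcal V^m$* is a matrix with $m$ independent $N(0,P_{\mathcal V})$ columns.

**Lemma B.1 (Linear parts).** *Let $X$ be a standard Gaussian in $\mathcal V^m$, and let $Z(X)\in\mathcal V^m$ be square integrable. Put $A=m^{-1}\mathbb E[ZX^\top]$. Then*

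$$
m\operatorname{tr}A=\mathbb E\langle Z,X\rangle,\qquad m\|A\|_F^2\le\mathbb E\|Z\|_F^2,
$$

*and $\mathbb E\|AX\|^2\le\kappa^2\mathbb E\|Z\|^2$ for each of the three norms above.*

*Proof.* The trace identity is immediate. Let $\bar Z(X)$ be the average of $Z(XO)O^\top$ over all signed permutation matrices $O$. By Jensen's inequality, this averaging increases none of the second moments in the statement.

The columns satisfy $\mathbb E[\bar Z_iX_j^\top]=A$ if $i=j$, and $\mathbb E[\bar Z_iX_j^\top]=0$ otherwise. Hence the projection of $\bar Z$ onto the linear functions of $X$ is $AX$. Bessel's inequality and (G2) give the two bounds. ∎

**Lemma B.2 (Splitting).** *For every $m$, there is a matrix $B$ such that, for a standard Gaussian $d\times m$ matrix $X$,*

$$
\operatorname{tr}B=\frac{w_m}m,\qquad \|B\|_F^2\le\frac{w_m}m,\qquad
\mathbb E\|(I-B)X\|_+^2\le\kappa^2mw_m,\qquad
\mathbb E\|BX\|_-^2\le\kappa^2\frac{w_m}m .
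$$

*Proof.* Fix $X$ and consider

$$
(V,H)\mapsto\|X-V\|_F^2+\tfrac1m\operatorname{tr}(V^\top HV).
$$

This function is strongly convex in $V$ and affine in $H\in\mathcal H$, so it has a saddle point $(V,H)$. For fixed $H$, its minimizer is $m(H+mI)^{-1}X$ and its minimum is $\operatorname{tr}(X^\top H(H+mI)^{-1}X)$. The saddle value $\omega(X)$ therefore has expectation $w_m$.

The matrix $V$ is the unique minimizer of $\|X-V\|_F^2+\|V\|_+^2/m$, so it is a Lipschitz function of $X$. Put $Z=X-V=HV/m$. Then

$$
\omega(X)=\langle Z,X\rangle=\|Z\|_F^2+\tfrac1m\|V\|_+^2,\qquad
\|Z\|_-^2\le\frac{\operatorname{tr}(V^\top HV)}{m^2}\le\frac{\omega(X)}m .
$$

If $H$ is singular, the bound on $\|Z\|_-$ follows by using $(1-\theta)H+\theta\bar H$ and letting $\theta\downarrow0$.

Apply Lemma B.1 to $Z$ and to $V$. The two resulting matrices sum to $I$, and we take $B$ to be the first. ∎

## C Upper Bounds

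In this appendix, $f$ has a Lipschitz gradient with a known constant, has initial gap at most one, and satisfies (1). The function $q$ is either $v^\top Hv$ or the square of a norm. For a symmetric convex body $K$, we write $h_K$ for its support function and $\|\cdot\|_K$ for its gauge.

### C.1 Sets of trial directions

Let $\nu,\Lambda>0$ and $0\le\rho\le\Lambda$. A *$(\Lambda,\rho)$-rule at scale $\nu$* maintains a symmetric convex body $K$. The body changes only when one of its vectors is *reported*. We require two properties.

- **(R1)** At all times, $\operatorname{width}\{g:\|g\|+h_K(g)\le1\}\le3\sqrt\nu$.
- **(R2)** Every sequence of reports in which each vector has $q(v)>\Lambda/\nu$ has length at most $\rho/\nu$.

**Lemma C.1 (Two rules).** *The following rules exist at every scale $\nu$.*

1. *If $q(v)\le\|v\|_\circ^2$ for a known norm $\|\cdot\|_\circ$, there is a rule with $\Lambda=\mathbb E\|G\|_\circ^2$ and $\rho=0$.*
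2. *If $q(v)=v^\top Hv$ for an unknown $H\in\mathcal H$, there is a rule with $\Lambda=(\kappa^2+1)W$ and $\rho=W$.*

*Proof.* For the first rule, take $K=\{v:\|v\|_\circ^2\le\Lambda/\nu\}$. Then (R2) is immediate, and the width in (R1) is at most $\mathbb E\|G\|_K\le\sqrt\nu$.

For the second rule, put $m=\lfloor W/\nu\rfloor+1$, take $B$ from Lemma B.2, and let $\xi_i=(I-B)G_i$. After reports $v_1,\ldots,v_t$, define

$$
\Phi_t=\mathbb E\bigl\|[\sqrt\nu\,v_1,\ldots,\sqrt\nu\,v_t,\xi_{t+1},\ldots,\xi_m]\bigr\|_+^2 .
$$

For $t<m$, let $\psi(y)$ be the same expectation with $\xi_{t+1}$ replaced by a fixed vector $y$, and set

$$
K=\{v:\psi(\sqrt\nu\,v)\le\Phi_t+W\}.
$$

The function $\psi$ is even, convex, and coercive, and $\psi(0)\le\mathbb E\psi(\xi_{t+1})=\Phi_t$. Hence $K$ is a symmetric convex body.

We have $\Phi_0\le\kappa^2mW$, and each report raises the potential by at most $W$. After $m$ reports,

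$$
\nu\sum_{i=1}^mv_i^\top Hv_i\le\Phi_m\le m\Lambda .
$$

So the $m$ vectors cannot all satisfy $q(v_i)>\Lambda/\nu$. Since $m-1\le W/\nu$, this proves (R2).

For (R1), the map $a\mapsto\psi(\sqrt a\,y)$ is convex, being an average of maxima of affine functions. Hence $\psi(ay)-\psi(0)\ge a^2(\psi(y)-\psi(0))$ for $a\ge1$. Applying this at boundary points of $\sqrt\nu K$ gives

$$
\|y\|_{\sqrt\nu K}^2\le1+\frac{\psi(y)-\psi(0)}{\Phi_t+W-\psi(0)}\qquad(y\in\mathbb R^d).
$$

It follows that $\mathbb E\|(I-B)G\|_K^2\le2\nu$. Also $\mathbb E\|BG\|^2\le w_m/m\le\nu$. Every $g$ with $\|g\|+h_K(g)\le1$ satisfies

$$
\langle g,G\rangle\le\|BG\|+\|(I-B)G\|_K,
$$

so the width is at most $(1+\sqrt2)\sqrt\nu$. ∎

### C.2 The algorithm and its cost

Put $\delta=1/(24\ell)$ and $\nu_j=c_0\delta^22^j$, where $c_0$ is a small absolute constant. Let $J$ be the least $j\ge0$ such that $2^j>d$ or $\nu_j>8\Lambda$. Then $J\le2\ell$.

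At each level $j=0,\ldots,J$, run a rule at scale $\nu_j$, with current body $K_j$. Keep a matrix $A_j$ with at most $2^j$ rows such that

$$
\bigl|\|A_jg\|-\|g\|\bigr|\le\delta\bigl(\|g\|+h_{K_j}(g)\bigr)\qquad(g\in\mathbb R^d).\tag{3}
$$

For small $c_0$, such a matrix exists by (R1), (G1), and homogeneity. It depends only on $K_j$, so choosing it requires neither calls nor randomness.

Two levels are special. A symmetric set has radius at most $\sqrt{\pi/2}$ times its width, so we may and do take $A_0=0$. If $2^J>d$, we use $A_J=I$ and $K_J=\{0\}$ in place of a rule.

**Algorithm 1 (Descent by sketch comparison).** Start at $x=0$ and repeat the following round. Write $g=\nabla f(x)$ and $y_0=0$.

1. For $j=1,\ldots,J$, compute $y_j$ with $\|y_j-A_jg\|\le\delta$. Stop at the first $j$ with $\|y_j\|>6j\delta$. If there is none, return $x$.
2. Let $\mathcal C=\{g':\|A_ig'-y_i\|\le\delta\text{ for }i=j-1,j\}$. Find $v_{j-1}\in K_{j-1}$ and $v_j\in K_j$ with a convex combination $v$ such that $\langle g',v\rangle\ge1$ for all $g'\in\mathcal C$.
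3. Estimate $\langle g,v_{j-1}\rangle$ and $\langle g,v_j\rangle$ within $1/4$. Let $i$ be the index with the larger estimate.
4. Put $x^+=x-\nu_iv_i/(2\Lambda)$. If $f(x^+)\le f(x)-\nu_i/(8\Lambda)$, move to $x^+$. Otherwise report $v_i$ at level $i$, and update $K_i$ and $A_i$.

Once $f(x)$ is known, a forward difference gives a directional derivative to any prescribed precision with one call.

**Proposition C.2 (Cost of Algorithm 1).** *Given $(\Lambda,\rho)$-rules, Algorithm 1 returns a point with $\|\nabla f(x)\|\le1$ after at most $C\ell^2(\Lambda+\ell\rho)$ calls.*

*Proof.* All iterates satisfy $f(x)\le f(0)$. If $\langle g,v\rangle\ge1/2$ and $q(v)\le\Lambda/\nu$, then (1) gives

$$
f\Bigl(x-\frac\nu{2\Lambda}v\Bigr)\le f(x)-\frac\nu{8\Lambda}.\tag{4}
$$

The cap in (1) is inactive here, because the right side is below $f(0)$.

We will also use the following consequence of (3):

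$$
\|A_ig'-y_i\|\le\delta,\quad\|y_i\|\le\tfrac12,\quad h_{K_i}(g')\le1
\quad\Longrightarrow\quad\|g'\|\le\frac{1/2+2\delta}{1-\delta}\le1 .\tag{5}
$$

*The output is stationary.* We claim that $h_{K_J}(g)\le1$ at every iterate. This is clear if $K_J=\{0\}$. Otherwise $\nu_J>8\Lambda\ge\rho$, so (R2) shows that every $v\in K_J$ has $q(v)\le\Lambda/\nu_J$. If such a vector had slope at least $1/2$, then (4) would decrease $f$ by more than the initial gap. This proves the claim. On return, $\|y_J\|\le6J\delta\le1/2$, and (5) gives $\|g\|\le1$.

*Step 2 is possible.* Let

$$
\mathcal Q=\{g':h_{K_{j-1}}(g')\le1,\ h_{K_j}(g')\le1\}.
$$

Suppose that $g'\in\mathcal C\cap\mathcal Q$. By (5) at level $j-1$, we have $\|g'\|\le1$. By (3), both $\|y_{j-1}\|$ and $\|y_j\|$ are then within $3\delta$ of $\|g'\|$. This gives $\|y_j\|\le6j\delta$, contrary to the choice of $j$.

Thus the compact convex set $\mathcal Q$, which contains $0$, is disjoint from the closed convex set $\mathcal C$, which contains $g$. By strict separation, there is a vector $v$ with $\langle g',v\rangle\le1$ on $\mathcal Q$ and $\langle g',v\rangle\ge1$ on $\mathcal C$. It lies in the polar of $\mathcal Q$, which is $\operatorname{conv}(K_{j-1}\cup K_j)$.

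*Reports have high curvature.* Since $g\in\mathcal C$, one of the two slopes in Step 3 is at least one. The selected vector therefore has slope at least $1/2$. By (4), it is reported only if $q(v_i)>\Lambda/\nu_i$.

*Counting calls.* A round that selects level $i$ costs at most $C2^i\le C\ell^2\nu_i$ calls. Over the accepted rounds, $\sum\nu_i\le8\Lambda$, because the total decrease is at most one. Over the other nonfinal rounds, (R2) gives $\sum\nu_i\le(J+1)\rho$. The final round is free if $J=0$. Otherwise it costs at most $C2^J\le C\ell^2\Lambda$, since $\nu_{J-1}\le8\Lambda$. Adding the three contributions proves the bound. ∎

The second rule of Lemma C.1 now gives **Theorem 3.3(a)**. The first rule with $\|\cdot\|_\circ=\|\cdot\|_+$ gives $\Gamma_{\rm det}\le C\ell^2M$. Under the hypothesis of **Corollary 3.2**, inequality (1) holds with $q(v)=L_X\|v\|_X^2$ before normalization, so the first rule proves that corollary as well.

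## D Deterministic Lower Bounds

### D.1 One hidden direction

The next lemma adapts the dimension floor of Peng et al. (2026). We state it in the original units.

**Lemma D.1 (Rank-one witnesses).** *Let $1\le n\le d$. Suppose that every subspace of codimension less than $n$ contains a vector $u$ with $\|u\|^2>\varepsilon^2/(2\Delta)$ and $uu^\top\preceq H$ for some $H\in\mathcal H$. Then $N_{\rm det}(\varepsilon)\ge n$.*

*Proof.* Run an algorithm of cost less than $n$ on the constant function $\Delta$. Its query points and projection directions span fewer than $n$ dimensions. Choose $u$ as in the hypothesis and orthogonal to this span, with its sign fixed so that $\langle u,\widehat x\rangle\le0$.

The function $\frac12(\langle u,x\rangle-\sqrt{2\Delta})^2$ belongs to the class and gives the same replies. Its gradient at $\widehat x$ has norm at least $\sqrt{2\Delta}\,\|u\|>\varepsilon$. ∎

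### D.2 A chain inside the family

In the stage argument of Peng et al. (2026), every orthonormal frame gives an admissible function. Here the adversary must also ensure that the completed frame is dominated by one member of $\mathcal H$.

**Proposition D.2 (Hidden chain).** *Let $\mathcal V$ have dimension $k\ge2^{15}p\ell$, where $p\ge1$ is an integer, and let $X$ be a standard Gaussian in $\mathcal V^p$. If*

$$
a:=\mathbb E\|X\|_\diamond^2\le2^{-19}\frac{k}{p\ell},
$$

*then $N_{\rm det}\ge pk/16$.*

*Proof.* Put $R^2=k/(512\ell)\ge64p$ and $n=\lfloor k/8\rfloor$. With $F_U$ from (P3) on $\mathcal V$, let

$$
f_U(x)=\frac4{9p}F_U\Bigl(\frac{45p}{16}P_{\mathcal V}x\Bigr).
$$

Its initial gap is at most one. Gradients are multiplied by $5/4$, and Hessians by $225p/64\le4p$. We describe all queries in the projected and rescaled coordinates of $F_U$.

A call of cost $1+r$ can be simulated by at most $1+r$ *unit calls*, each of which returns a value and one directional derivative. Consider an algorithm of cost at most $pn$ on the class. We truncate or pad it to exactly $pn$ unit calls on every transcript. This does not change its output on any function in the class.

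*Choosing the directions.* In stage $t=1,\ldots,p$, answer the next $n$ calls with $r_t$. Let $\mathcal V_t\subseteq\mathcal V$ be the orthogonal complement of the points and directions of these calls, of $u_1,\ldots,u_{t-1}$, and, if $t=p$, of the output. Then $\dim\mathcal V_t\ge k-2n-p\ge k/2$.

We will choose $y_t\in\mathcal V_t$ and set $u_t=y_t/\|y_t\|$. Define

$$
\Psi_t=\mathbb E\bigl\|[y_1,\ldots,y_t,X_{t+1},\ldots,X_p]\bigr\|_\diamond^2,\qquad\Psi_0=a .
$$

Suppose for a moment that $y_t$ is a standard Gaussian in $\mathcal V_t$. By comparison, the mean of $\Psi_t$ is at most $\Psi_{t-1}$. Consider the conditions

$$
\|y_t\|^2\ge\frac k4,\qquad|\langle y_t,z(x)\rangle|\le\frac3{16}\sqrt k\quad\text{for every earlier query }x.\tag{6}
$$

Since $\|z(x)\|\le R$, the chi-squared and Gaussian tail bounds show that (6) fails with probability at most

$$
e^{-k/32}+2pn\,e^{-9\ell}\le\frac1{2p}.
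$$

Hence some $y_t\in\mathcal V_t$ satisfies both (6) and $\Psi_t\le\Psi_{t-1}/(1-\frac1{2p})$. Fix such a vector. After the last stage, the matrix $Y=[y_1,\ldots,y_p]$ has $\|Y\|_\diamond^2=\Psi_p\le2a$.

*Membership in the class.* For some $H_1\in\mathcal H$,

$$
UU^\top\preceq\frac4kYY^\top\preceq\frac{12a}kH_1 .
$$

Next choose $H(X)\in\mathcal H$ measurably with $XX^\top\preceq2\|X\|_\diamond^2H(X)$. Taking expectations and using convexity gives $pP_{\mathcal V}\preceq2aH_2$ for some $H_2\in\mathcal H$. By (P3),

$$
\pm\nabla^2f_U\preceq\frac{4pa}k\bigl(672H_1+86016\,\ell H_2\bigr).
$$

The two coefficients sum to at most $2^{19}p\ell a/k\le1$. The right side is therefore dominated by a member of $\mathcal H$. In particular, $f_U$ is $L$-smooth and lies in the class.

*Consistency.* A query point of stage $t$ is orthogonal to $u_t$. By (6), it has $|\langle u_i,z(x)\rangle|\le3/8$ for all $i>t$. The direction of the call is also orthogonal to $u_t$. By (P3), all replies are those of $f_U$.

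The output is orthogonal to $u_p$, so its gradient norm exceeds $\frac54\cdot\frac45=1$. Thus $N_{\rm det}>pn\ge pk/16$. ∎

### D.3 Proof of Theorem 3.3(b) and (c)

It suffices to prove both inequalities with $w_m$ in place of $W$, for each $m$.

**A subspace from the splitting.** Take $B$ from Lemma B.2, with singular values $\sigma_1\ge\cdots\ge\sigma_d$. Then

$$
\sum_i\min\{\sigma_i,1\}\ge\sum_i\Bigl(\sigma_i-\frac{\sigma_i^2}4\Bigr)\ge\operatorname{tr}B-\frac{\|B\|_F^2}4\ge\frac{3w_m}{4m}.
$$

Since $\sum_{i\le d}1/i\le\ell$, there is an index $k$ such that $\mu=m\min\{\sigma_k,1\}$ satisfies

$$
k\mu\ge\frac{3w_m}{4\ell},\qquad 0<\mu\le m.\tag{7}
$$

Let $\mathcal V$ be spanned by the first $k$ left singular vectors of $B$, and let $X^{(p)}$ be a standard Gaussian in $\mathcal V^p$. Because $BB^\top\succeq(\mu/m)^2P_{\mathcal V}$, comparison and Lemma B.2 give

$$
\mathbb E\|X^{(m)}\|_-^2\le\kappa^2mw_m/\mu^2 .
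$$

For any fixed $H$, a uniformly chosen set of $p$ columns carries on average a fraction $p/m$ of $\operatorname{tr}(X^\top H^{-1}X)$. Together with (7), this gives

$$
\mathbb E\|X^{(p)}\|_-^2\le\frac{\kappa^2pw_m}{\mu^2}\le C\ell^3\frac{pk}\mu\qquad(1\le p\le m).\tag{8}
$$

Fix a large absolute constant $C_1$. We distinguish three cases.

**Case 1: $k\le\mu$.** Take $X=X^{(k)}$, and let $\|\cdot\|_*$ denote the nuclear norm. Since $\|X\|_*\le\|H^{1/2}\|_F\|H^{-1/2}X\|_F$, we have $\|X\|_*^2\le S\|X\|_-^2$. Also $\|X\|_F^2\le\|X\|_*\|X\|_{\rm op}$ and $\mathbb E\|X\|_{\rm op}^2\le Ck$. By Cauchy–Schwarz and (8),

$$
k^4=\bigl(\mathbb E\|X\|_F^2\bigr)^2\le CS\ell^3\frac{k^3}\mu .
$$

Thus $S\ge ck\mu/\ell^3\ge cw_m/\ell^4$, which proves (b) and (c).

**Case 2: $\mu<C_1\ell^6$.** By (7), $d\ge k\ge cw_m/\ell^7$, which proves (b).

For (c), take any subspace of codimension less than $\lceil k/2\rceil$, and let $y$ be a standard Gaussian in its intersection with $\mathcal V$. Then $\mathbb E\|y\|^2\ge k/2$, while comparison and (8) give $\mathbb E\|y\|_-^2\le C\ell^3k/\mu$. For a single column, $\|y\|_-=\|y\|_\diamond$. After rescaling a suitable realization of $y$, we obtain a vector $u$ in the subspace with

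$$
uu^\top\preceq H\ \text{ for some }H\in\mathcal H,\qquad\|u\|^2\ge c\mu/\ell^3 .
$$

Apply Lemma D.1 at the accuracy given by $\varepsilon'^2=\min\{1,c\mu/\ell^3\}$. It gives

$$
\overline N_{\rm det}\ge\frac k2\min\Bigl\{1,\frac{c\mu}{\ell^3}\Bigr\}\ge\frac{ck\mu}{\ell^6}\ge\frac{cw_m}{\ell^7}.
$$

**Case 3: $k>\mu\ge C_1\ell^6$.** Put $p=\lfloor\mu/(C_1\ell^6)\rfloor\ge1$ and $X=X^{(p)}$. We convert the trace bound (8) into the operator bound required by Proposition D.2.

Choose $H$ measurably with $\operatorname{tr}(X^\top H^{-1}X)\le2\|X\|_-^2$. Let $\Pi$ be the spectral projection of the $p\times p$ matrix $X^\top H^{-1}X$ onto its eigenvalues that are at most $4\|X\|_-^2/p$. Its rank is at least $p/2$. The matrix $Z=X\Pi$ satisfies

$$
\mathbb E\|Z\|_\diamond^2\le C\ell^3\frac k\mu,\qquad
\mathbb E\|Z\|_F^2\le pk,\qquad
\mathbb E\langle Z,X\rangle\ge\frac p2\,\mathbb E\sigma_{\min}(X)^2\ge\frac{pk}8 .
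$$

The last inequality uses $\mathbb E\sigma_{\min}(X)\ge\sqrt k-\sqrt p$ and $p\le k/4$.

Lemma B.1 gives an operator $A$ on $\mathcal V$ with

$$
\operatorname{tr}A\ge\frac k8,\qquad\|A\|_F^2\le k,\qquad\mathbb E\|AX\|_\diamond^2\le C\ell^5\frac k\mu .
$$

Let $k'$ be the number of its singular values that are at least $1/16$. Then $k/8\le k/16+\sqrt{k'k}$, so $k'\ge k/256$. Let $\mathcal V'$ be the span of the corresponding left singular vectors. By comparison, a standard Gaussian $X'$ in $(\mathcal V')^p$ satisfies

$$
\mathbb E\|X'\|_\diamond^2\le C\ell^5k'/\mu,
$$

where $C$ does not depend on $C_1$.

For large $C_1$, both hypotheses of Proposition D.2 hold on $\mathcal V'$. Therefore

$$
N_{\rm det}\ge\frac{pk'}{16}\ge\frac{ck\mu}{\ell^6}\ge\frac{cw_m}{\ell^7},
$$

which proves (b) and (c). ∎

## E Rate Constants and Structured Families

### E.1 Proof of Theorem 3.1

The deterministic upper bound was proved in Appendix C.

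**Randomized upper bound.** We repeat the analysis by Peng et al. (2026) of the three-point method (Bergou et al., 2020). In normalized units, (1) gives $\|\nabla f(0)\|^2\le2S$, so no call is needed if $S\le1/2$.

Otherwise, move at each step to the best of $x$ and $x\pm G/(2S)$, with a fresh Gaussian vector $G$. By (1), the expected decrease at a point with $\|\nabla f(x)\|>1$ is at least

$$
\frac{\sqrt{2/\pi}}{2S}-\frac1{8S}>\frac1{4S}.
$$

The expected number of such iterates is therefore at most $4S$. A uniformly chosen point among the first $\lceil12S\rceil$ iterates succeeds with probability at least $2/3$, at a cost of $O(S)$ calls.

In the remaining two parts, we use the original units.

**Randomized lower bound.** Let $H\in\mathcal H$ have trace $\tau$ and eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. Some $k$ satisfies $k\lambda_k\ge\tau/\ell$. If $P$ projects onto the first $k$ eigenvectors, then $\lambda_kP\preceq H$. At the accuracy $\varepsilon^2=\lambda_k\Delta$, (P2) gives $\Gamma_{\rm rand}\ge k\lambda_k/6\ge\tau/(6\ell)$.

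**Deterministic lower bound.** Write $\Gamma=\Gamma_{\rm det}$ and

$$
D=\{u:uu^\top\preceq H\text{ for some }H\in\mathcal H\}.
$$

This is a symmetric convex body with support function $\|\cdot\|_+$. If $\varepsilon^2>\Gamma\Delta/n$, then $N_{\rm det}(\varepsilon)<n$. Lemma D.1 therefore gives $c_n(D)^2\le\Gamma/(2n)$ for $n\le d$, and $c_n(D)=0$ for larger $n$. In particular, $D$ has radius at most $\sqrt\Gamma$.

By (G3) and Dudley's inequality, with the chaining stopped at radius $\sqrt{\Gamma/d}$,

$$
\mathbb E\|G\|_+\le C\sqrt\Gamma+C\int_{\sqrt{\Gamma/d}}^{\sqrt\Gamma}\frac{\sqrt\Gamma}t\,dt\le C\ell\sqrt\Gamma .
$$

The function $\|\cdot\|_+$ is $\sqrt\Gamma$-Lipschitz, so $\|G\|_+$ has variance at most $\Gamma$. Hence $M=\mathbb E\|G\|_+^2\le C\ell^2\Gamma$. ∎

### E.2 Proof of Theorem 3.4

In normalized units, $\mathcal H$ consists of the structured matrices with $0\preceq H\preceq TI$ and $\operatorname{tr}H\le ET$. The assumption $ET\le d$ gives $N_*\ge ET$.

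**Upper bounds.** The randomized bound follows from Theorem 3.1. For the deterministic bound, we estimate $W$.

The matrix $Q=H(H+mI)^{-1}$ is structured and has $\|Q\|_{\rm op}\le\min\{1,T/m\}$. Thus $w_m\le d\min\{m,T\}$.

Let $Q_a$ be the block of $Q$ in group $a$, so that $\sum_a\operatorname{tr}Q_a\le ET/(ms)$. Collect the columns of $G_1,\ldots,G_m$ that belong to group $a$ in a $b\times ms$ Gaussian matrix $\Xi_a$. Then

$$
\sum_{i\le m}G_i^\top QG_i=\sum_a\operatorname{tr}(Q_a\Xi_a\Xi_a^\top)\le\frac{ET}{ms}\max_a\|\Xi_a\|_{\rm op}^2 .
$$

Gaussian concentration gives $\mathbb E\max_a\|\Xi_a\|_{\rm op}^2\le C(b+ms+\ell)$. Combining the two estimates,

$$
w_m\le C\,ET+\min\Bigl\{dT,\ dm,\ \frac{C\ell\beta ET}m\Bigr\}\le C\ell N_* .
$$

Theorem 3.3(a) now gives $N_{\rm det}\le C\ell^5N_*$.

**The lower bound $ET$.** Choose $\lfloor ET/s\rfloor$ of the $d/s$ rows in the groups. The projection onto their coordinates is structured, has rank between $ET/2$ and $ET$, and belongs to $\mathcal H$. By (P2), $N_{\rm rand}\ge ET/12$. By Lemma D.1, $N_{\rm det}\ge ET/2$. This completes the proof when $\beta=1$.

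**The deterministic lower bound for $\beta=b/s>1$.** Let $\mathcal V$ be the coordinate subspace formed by any

$$
r=\min\{d/b,\ \lfloor ET/(2s)\rfloor\}\ge1
$$

columns. Its dimension $k=rb$ is at most $\beta ET/2$, and either $k=d$ or $k\ge\beta ET/4$.

Let $\Sigma\succeq0$ be nonzero and supported on $\mathcal V$, and put $\lambda=\|\Sigma\|_{\rm op}$. By Cauchy–Schwarz, $\Sigma$ is dominated by $r$ times its block-diagonal part. In that dominating matrix, replace every block by the sum of the blocks in its group. This gives a structured matrix $\widehat\Sigma\succeq\Sigma$ with

$$
\operatorname{tr}\widehat\Sigma=rs\operatorname{tr}\Sigma=(k/\beta)\operatorname{tr}\Sigma .
$$

The two bounds $\Sigma\preceq\widehat\Sigma$ and $\Sigma\preceq\lambda I$ imply

$$
\Sigma\preceq2\lambda\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}.
$$

For invertible matrices, this follows by averaging the inverses of the two bounds. The general case follows by adding a small multiple of $I$ to all three matrices and taking a limit. The right side is structured, has norm at most $2\lambda$, and has trace at most $2\operatorname{tr}\widehat\Sigma$.

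Taking $\Sigma=XX^\top$, we conclude that every matrix $X$ with columns in $\mathcal V$ satisfies

$$
XX^\top\preceq2\max\Bigl\{\frac{\|X\|_{\rm op}^2}T,\ \frac{k\|X\|_F^2}{\beta ET}\Bigr\}H\qquad\text{for some }H\in\mathcal H.\tag{9}
$$

For a unit vector, the coefficient in (9) is at most one. Lemma D.1 therefore gives $N_{\rm det}\ge k$. If $k<d$, then $k\ge\beta ET/4\ge N_*/4$, and we are done.

If $k=d$, then (9) shows that a standard Gaussian $d\times p$ matrix with $p\le d$ satisfies

$$
\mathbb E\|X\|_\diamond^2\le Cd\Bigl(\frac1T+\frac{dp}{\beta ET}\Bigr).
$$

Proposition D.2 thus applies to every positive integer

$$
p\le p_*:=\frac c\ell\min\Bigl\{T,\sqrt{\frac{\beta ET}d}\Bigr\},
$$

provided that $c$ is small. Its dimension condition holds because $\beta ET/d\le d$. Consequently,

$$
N_{\rm det}\ge\max\Bigl\{d,\ \frac{d\lfloor p_*\rfloor}{16}\Bigr\}\ge\frac{dp_*}{32}\ge c\,\ell^{-1}N_* .
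$$

∎
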